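\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\NM}{\mathsf{N}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\|#2)}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Global Convergence of Newton Matching:\\Permanent Mode Collapse and Its Prevention by Vanishing Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching methods fine-tune flow models and train samplers by regressing on the model's own samples. Newton Matching identifies the ideal iteration behind many of them. It decreases the reverse Kullback--Leibler (KL) divergence at every stage, but its global convergence theorems assume that the iterates do not collapse.

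We show that collapse does occur, and is permanent, even with exact regression and exact sampling. From a Gaussian initialization, Newton Matching fails for every confining potential of polynomial growth of order $p>2$ and every stepsize sequence. For the target $\pi\propto e^{-4x^4}$, one full step removes more than $99.97\%$ of the target mass from the support forever. The same loss occurs with a smooth bounded reward and a Student base model. Even a bounded reward on a bounded support does not suffice. We construct an example in which no iterate loses any support, yet the probability of the highest-reward mode tends to zero doubly exponentially.

We then show that a small change to the algorithm restores convergence. If canonicalization replays a suitable vanishing fraction of samples from the initial model, the iterates converge in KL under any non-summable stepsizes, with only integrability and absolute continuity assumed. For bounded rewards the rate is $O(1/k)$, uniformly over the dimension and the base model. Without replay, no such uniform rate exists, even for smooth base models with Gaussian tails.
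\end{abstract}

\section{Introduction}

Flow models are trained by regression on noised samples \cite{lipman}. In reward fine-tuning and in sampling, the target $\pi\propto\mu e^{r}$ is given by a formula and its samples are unavailable. Here $r$ is the reward, and $\mu$ is either the base distribution or Lebesgue measure. Several recent methods keep the regression structure by training on samples from the current model \cite{adjoint,tilt,nft}.

Li, Wang, Giaretta and Azizan \cite{nm} unified these methods through \emph{Newton Matching}. A stage adds to the current velocity field a posterior covariance with $\log(\pi/\rho_k)$, where $\rho_k$ is the current distribution. It then \emph{canonicalizes}, that is, refits the model to the samples of the updated ODE. Each stage decreases $\KL{\rho_k}{\pi}$. Those authors point out that descent leaves room for convergence to $\pi$ conditioned on a proper subset. They exclude this by assuming that $\KL{\pi}{\rho_k}$ stays bounded, or that a dissipation averaged under $\pi$ vanishes \cite[Section 7.1]{nm}. They also assume that the iteration stays in a manifold of positive densities with Lipschitz velocity fields. These hypotheses concern the unknown iterates, and unconditional convergence is proved there only for isotropic Gaussians.

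Nearby results suggest that convergence should hold in general. The small-stepsize limit is the Fisher--Rao gradient flow, whose exponential rate does not depend on the target \cite{chen,dep}. Policy iteration for regularized diffusion fine-tuning converges under regularity assumptions \cite{han}. On the other hand, a single guided ODE can concentrate its samples near the edge of the support \cite{guidance}. Newton Matching remeasures its error at every stage, so the question is whether later stages undo such distortions.

We show that they need not, and we prove a convergence theorem that makes no hypothesis on the iterates. The contributions are as follows.

\begin{enumerate}
\item \textbf{Failure for every stepsize sequence in sampling.} With the Gaussian initialization suggested in \cite{nm} and a potential of order $p>2$, the first stage has compact support and no later stage enlarges it (Theorem~\ref{thm:sampling}).

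\item \textbf{Failure with a smooth bounded reward.} For a Student base model, one stage can discard almost all of the target mass (Theorem~\ref{thm:student}). Consequently, even for smooth base models with Gaussian tails, the number of stages cannot be bounded in terms of the reward (Corollary~\ref{cor:norate}).

\item \textbf{Collapse without loss of support.} Our main negative result is Theorem~\ref{thm:collapse}. It gives a discrete base model on a bounded planar set and a three-valued reward for which every iterate is equivalent to $\pi$, but the best mode is extinguished. This holds for all stepsize sequences bounded away from zero, including full Newton steps.

\item \textbf{Global convergence with vanishing replay.} Mixing a vanishing fraction of initial samples into canonicalization yields convergence in all these examples and in general, with a dimension-free rate for bounded rewards (Theorem~\ref{thm:replay}).
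\end{enumerate}

Thus no two of the three usual hypotheses (smooth positive densities, light tails and a bounded reward) imply convergence of the unmodified iteration. Our examples of permanent collapse lie outside the manifold assumed in \cite{nm}, so they do not contradict its theorems.

The density identity \eqref{eq:density} and KL descent are due to \cite{nm}. We reprove them because we need them for general measures. Mixing with a fixed distribution is the defensive sampling idea of Hesterberg \cite{hesterberg}. Vanishing mixture weights are used in adaptive importance sampling \cite{delyon,bianchi}, where the mean update is an explicit smoothed reweighting. A Newton Matching stage, in contrast, can remove the mixed-in mass again. Our proof uses only an upper bound on its output.

\section{Preliminaries}\label{sec:prelim}

This section defines the ideal stage for general probability measures and records three estimates. Their proofs are deferred to Appendix~\ref{app:prelim}. The inverse temperature is absorbed into $r$, so stepsizes lie in $(0,1]$ and $\eta=1$ is the full Newton step.

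\subsection{The Ideal Stage}

Fix a target $\pi$ on $\R^d$ with finite second moment. A probability measure $\rho\ll\pi$ is \emph{admissible} if it has finite second moment and
\[
f:=-\log\frac{\dd\rho}{\dd\pi}\in L^2(\rho).
\]
Up to a constant, $f$ is the regularized reward of \cite{nm}. Write $K:=\KL{\rho}{\pi}=-\E_\rho f$.

For the interpolant $X_t=\alpha_tX_1+\beta_tX_0$, we use the coordinates $u=\alpha_t/\beta_t\in[0,\infty)$ and $z=X_t/\beta_t$. Let $\varphi$ be the standard Gaussian density. The marginal density of $z$ and the posterior of the endpoint are
\[
p_u(z)=\int\varphi(z-ux)\,\rho(\dd x),\qquad \frac{\varphi(z-ux)\,\rho(\dd x)}{p_u(z)}\propto e^{uz\cdot x-u^2|x|^2/2}\rho(\dd x).
\]
Denote posterior expectation by $\av{\cdot}$, and set
\[
m=\av{X},\qquad V=\av{f},\qquad \Gamma=\av{Xf}-mV,\qquad Z=\E_\rho\, e^{uz\cdot X-u^2|X|^2/2}.
\]
The canonical velocity is $(\dot\beta_t/\beta_t)x+\beta_t\dot u\,m$, and Newton Matching adds $\eta\beta_t\dot u\,\Gamma$ to it. The updated ODE is therefore
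\begin{equation}\label{eq:ode}
\frac{\dd z_u}{\dd u}=m(u,z_u)+\eta\,\Gamma(u,z_u),\qquad z_0\sim\mathcal N(0,I).
\end{equation}
From now on, a dot denotes $\dd/\dd u$. Let $\NM_\eta(\rho)$ be the law of $Y:=\lim_{u\to\infty}z_u/u$. Canonicalization preserves this law, so the ideal iteration is
\begin{equation}\label{eq:nm}
\rho_{k+1}=\NM_{\eta_k}(\rho_k).
\end{equation}
In fine-tuning, $\rho_0$ is the base model and $\pi\propto\rho_0e^r$.

\subsection{Basic Estimates}

Let $\nu_u$ be the density of $z_u$, and let $D_u:=\eta^2\int_0^us|\Gamma(s,z_s)|^2\dd s$ be the dissipation along a trajectory.

\begin{lemma}\label{lem:stage}
Let $\rho$ be admissible. Almost every trajectory of \eqref{eq:ode} is global, $Y$ exists, and $\E|Y-z_u/u|\le C/u$, where $C$ depends only on $d$ and an upper bound for $K$. Moreover,
\begin{equation}\label{eq:density}
\nu_u(z_u)=p_u(z_u)\exp\big(\eta V(u,z_u)+\eta K-D_u\big),
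\end{equation}
and $q=\NM_\eta(\rho)$ satisfies
\begin{equation}\label{eq:dom}
q\le e^{\eta(f+K)}\rho.
\end{equation}
In particular, $q$ is admissible and $q\ll\rho$. If $\rho\le e^\kappa\pi$, then $q\le e^\kappa\pi$.
\end{lemma}

The next lemma is a quantitative one-stage form of the self-calibration property in \cite{nm}.

\begin{lemma}\label{lem:calib}
Let $q=\NM_\eta(\rho)$, $s=\dd q/\dd\pi$ and $G:=K-\KL{q}{\pi}$. Then $G\ge0$ and
\[
\E_q|K-\log s|\le G+\sqrt{2G/\eta}.
\]
\end{lemma}

\begin{lemma}\label{lem:set}
Let $\pi$ be concentrated on a disjoint union $S\cup S'$, and put $\Delta:=\dist(z,uS')$. If the posterior probability of $S$ at $(u,z)$ is at most $\vartheta\le1/2$, then
\[
\nu_u(z)\le2e^K\exp\big(-D_u-(1-\vartheta)\Delta^2/2\big),
\]
where $D_u$ is evaluated along the trajectory through $(u,z)$. If there is no such trajectory, then $\nu_u(z)=0$.
\end{lemma}

\section{Loss of Support in One Stage}\label{sec:support}

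By Lemma~\ref{lem:stage}, if $\rho_1$ is concentrated on a set $J$, then so is every later iterate. For all $k\ge1$ and all later stepsizes, it follows that
\begin{equation}\label{eq:floor}
\TV(\rho_k,\pi)\ge1-\pi(J),\qquad \KL{\rho_k}{\pi}\ge-\log\pi(J).
\end{equation}
Section~\ref{sec:sampling} exhibits a bounded $J$ in sampling, and Section~\ref{sec:finetune} does so in fine-tuning.

\subsection{Sampling from a Gaussian Initialization}\label{sec:sampling}

\begin{theorem}\label{thm:sampling}
Let $\rho_0=\mathcal N(0,I)$ and $\pi\propto e^{-H}$, where $H\in C^1(\R^d)$ satisfies
\[
x\cdot\nabla H(x)\ge c|x|^p-C,\qquad |\nabla H(x)|\le C(1+|x|^{p-1})
\]
for some $p>2$ and $c,C>0$.
\begin{enumerate}
\item All $\rho_k$ with $k\ge1$ are supported in the centered ball of radius $C_H\eta_0^{-1/(p-2)}$. Hence no stepsize sequence makes \eqref{eq:nm} converge to $\pi$.
\item If $d=1$, $H(x)=\lambda x^4$ and $\eta_0\lambda\ge1$, then they are supported in an interval $J$ with
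\[
\pi(J)\le16\lambda^{3/4}e^{-3\eta_0\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\eta=\eta_0$, $w=z/\sqrt{1+u^2}$ and $\gamma=u/\sqrt{1+u^2}$. The posterior is the law of $X=\gamma w+\sqrt{1-\gamma^2}\,\xi$ with $\xi\sim\mathcal N(0,I)$. Gaussian integration by parts gives $\Gamma=(1-\gamma^2)\av{\nabla f}$. Thus \eqref{eq:ode} becomes
\begin{equation}\label{eq:w}
\frac{\dd w}{\dd\gamma}=\eta\big(\gamma w-\av{\nabla H(X)}\big),\qquad Y=\lim_{\gamma\uparrow1}w.
\end{equation}
For $\gamma\ge1/2$, substitute $\gamma w=X-\sqrt{1-\gamma^2}\,\xi$. Young's and Jensen's inequalities give
\[
\gamma w\cdot\av{\nabla H}\ge\tfrac c2\av{|X|^p}-C'\ge\tfrac c2|\gamma w|^p-C'.
\]
Hence $y=|w|^2$ satisfies $\dd y/\dd\gamma\le\eta(C''-c''y^{p/2})$ on $[1/2,1)$. Whatever the value of $y(1/2)$, this implies
\[
|Y|^2\le\max\big\{(2C''/c'')^{2/p},\ (c''\eta(p-2)/8)^{-2/(p-2)}\big\}.
\]
This proves the first claim.

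For the quartic, let $v=\gamma^2$ and $\chi=w^{-2}$ along a nonzero trajectory. Equation \eqref{eq:w} becomes linear:
\[
\frac{\dd\chi}{\dd v}=\eta\big(12\lambda(1-v)-1\big)\chi+4\eta\lambda v.
\]
Since $\chi(0)\ge0$ and $\eta\lambda\ge1$,
\[
\chi(1)\ge4\eta\lambda\,e^{6\eta\lambda-1}\int_0^1ve^{-12\eta\lambda v}\dd v\ge\frac{e^{6\eta\lambda-1}}{72\eta\lambda}.
\]
Therefore $|Y|\le14\sqrt\lambda\,e^{-3\eta\lambda}$. The density of $\pi$ is at most $\lambda^{1/4}/1.8$, which finishes the proof.
\end{proof}

\begin{remark}
For $\lambda=4$ and $\eta_0=1$, the bound is $\pi(J)<3\cdot10^{-4}$. Also, $\KL{\rho_0}{\pi}\le3\lambda$ for $\lambda\ge1$. After a full first step, the entire iteration therefore reduces the KL divergence by at most $\log(16\lambda^{3/4})$.
\end{remark}

\subsection{Fine-Tuning with a Bounded Reward}\label{sec:finetune}

Fix an even function $\psi\in C^\infty(\R)$ that is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $\psi(0)=1$.

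\begin{theorem}\label{thm:student}
Let $\rho_0(x)\propto(1+x^2)^{-2}$ and $r=B\psi$. If $\eta_0\E_{\rho_0}r>1$, then all $\rho_k$ with $k\ge1$ are supported in one compact interval $J$. If $\eta_0\E_{\rho_0}r\ge2$, then one can take $\pi(J)\le C\sqrt B\,e^{-c\eta_0B}$, where $c,C>0$ depend only on $\psi$.
\end{theorem}

\begin{proof}
Put $b=\eta_0B$ and $\bar\psi=\E_{\rho_0}\psi$, and fix $\ell\in(1,b\bar\psi)$. For the first step, we show that the level set $\{Z=\ell\}$ is a barrier at small $u$. Integration by parts gives
\[
\av{uX(z-uX)}=\av{4X^2/(1+X^2)}-1\le3.
\]
Since $\dot z=m(1-b\av\psi)+b\av{X\psi}$, along a trajectory we have
\begin{equation}\label{eq:barrier}
u\frac{\dd}{\dd u}\log Z\le3+(um)^2\big(1-b\av\psi\big)+bu|um|.
\end{equation}

Consider points of the level set with $u\to0$ and, by symmetry, $z\ge0$. Dominated convergence forces $z\to\infty$. Restricting the integral defining $Z$ to $ux\in[z,z+1]$ gives $Z\ge cu^3(1+z)^{-4}e^{z^2/2}$, so $z^2=O(\log(1/u))$. Hence the factor $e^{uzx-u^2x^2/2}$ tends to one uniformly on $|x|\le u^{-1/2}$. For fixed $A$, it is at most $e^{Az}=u^{-o(1)}$ on $\{ux\le A\}$. Since $\rho_0(|x|>u^{-1/2})=O(u^{3/2})$, we obtain
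\[
\av\psi\to\bar\psi/\ell,\qquad \av{\mathbf 1\{uX>A\}}\to1-1/\ell,\qquad \av{(uX)_-}\le u\,\E_{\rho_0}|X|\to0.
\]
As $A$ is arbitrary, $um\to\infty$. Thus the right side of \eqref{eq:barrier} is negative on the level set for all $u\le u_0$, for some $u_0\in(0,1)$. Every trajectory starts at $Z=1$, so $Z(u_0,z_{u_0})\le\ell$. This bounds $|z_{u_0}|$ independently of $z_0$.

For the second step, note that
\[
\frac{\dd}{\dd u}\frac zu=\frac{\partial_z\log p_u(z)}{u^2}+\frac bu\Cov(X,\psi),\qquad
\Cov(X,\psi)=\Cov\big(|X|\tanh(uz|X|),\psi(|X|)\big),
\]
with covariances under the posterior. The density $p_u$ is symmetric and unimodal. For $z>0$, the last covariance is that of a strictly increasing function and a nonconstant nonincreasing one, so it is negative. Hence $|z_u/u|$ is nonincreasing, which proves the first claim.

The same sign shows that $|z_u|$ is nonincreasing in $b$. For $b\ge2/\bar\psi$, all trajectories therefore lie in one compact set, independent of $b$, during $u\in[1,2]$. The ratio $\Cov(X,\psi)/z$ is continuous and negative there, with value $u\Cov(X^2,\psi)<0$ at $z=0$. Consequently $|Y|\le Ce^{-cb}$. Finally, $\psi\ge1-Cx^2$ implies that the density of $\pi$ is at most $C\sqrt B$.
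\end{proof}

At the base model, the population updates of Explicit Tilt Matching and DiffusionNFT coincide with this stage \cite[Section 10]{nm}. They therefore truncate the support in the same way. Cutting off the heavy tail still leaves arbitrarily long delays.

\begin{corollary}\label{cor:norate}
Fix $\alpha\in(0,1)$ and a stepsize sequence. There is a reward $r\in C_c^\infty(\R)$ with the following property. For every $N$ and all large $n$, the iteration started from the base model proportional to $(1+x^2)^{-2}e^{-x^2/n}$ has total variation error at least $1-\alpha$ for $1\le k\le N$.
\end{corollary}

\begin{proof}
Take $\rho_0$, $r$ and $J$ from Theorem~\ref{thm:student} with $\pi(J)<\alpha/2$, and mark the new instances by $(n)$. Then $\pi^{(n)}\to\pi$ in total variation and $\rho_k^{(n)}\le e^B\pi^{(n)}\le C\rho_0$. We prove $\rho_k^{(n)}(J)\to1$ by induction on $k\ge1$. By this domination and the bound on $\E|Y-z_u/u|$, it suffices to show that the stage producing $\rho_k^{(n)}$ satisfies
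\[
\lim_{u\to\infty}\limsup_{n\to\infty}\mathbb P\big(\dist(z_u^{(n)}/u,J)>\epsilon\big)=0\qquad\text{for every }\epsilon>0.
\]
For $k=1$, the vector fields converge locally uniformly to that of Theorem~\ref{thm:student}. The trajectories therefore converge, and the claim follows.

For the inductive step, the posterior probability of $J^{\mathrm c}$ tends to zero at each $(u,z)$. Lemma~\ref{lem:set} gives $\limsup_n\nu_u^{(n)}(z)\le2e^Be^{-\dist(z,uJ)^2/4}$. By \eqref{eq:density} and Jensen's inequality, $\nu_u^{(n)}(z)\le C\int\varphi(z-ux)\rho_0(\dd x)$. The reverse Fatou lemma finishes the proof.
\end{proof}

\section{Collapse without Loss of Support}\label{sec:collapse}

The failures in Section~\ref{sec:support} occur in one stage and originate at infinity. This section gives a failure that no tail condition can exclude. Section~\ref{sec:construction} describes the instance, Section~\ref{sec:onestage} states three one-stage estimates, and Section~\ref{sec:induction} combines them.

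\begin{theorem}\label{thm:collapse}
There is an absolute constant $c>0$ with the following property. For all $\alpha,\eta_{\min}\in(0,1)$, there are a base model $\rho_0$ on a countable subset of $\{x\in\R^2:|x|\le2\}$ and a reward with three values, whose unique maximizer $x_\star$ has $\pi(x_\star)=1-\alpha$, such that the following holds. For every sequence $\eta_k\in[\eta_{\min},1]$, all iterates of \eqref{eq:nm} are equivalent to $\pi$, the ratios $\dd\rho_k/\dd\pi$ are uniformly bounded, and
\[
\rho_k(x_\star)\le\exp\big(-(1+c)^k\big)\qquad\text{for all }k.
\]
In particular, $\lim_k\KL{\rho_k}{\pi}\ge\log(1/\alpha)$.
\end{theorem}

\subsection{Construction}\label{sec:construction}

Let $\sigma$ be a small absolute constant and $\delta=\sigma^2/100$. The atoms are
\[
x_\star=(0,1),\qquad a=(-1,0),\qquad b_j=(1,0)+y_j\ee\quad(j\ge0),
\]
where $\ee=(4/5,3/5)$ and $y_j=\delta(1-2^{-j})$. We call $\{b_j\}$ the \emph{chain}, and write $g_j=y_j-y_{j-1}$ and $S_j=\{b_i:i\ge j\}$. The chain points away from the other two atoms:
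\begin{equation}\label{eq:away}
(b_0-x)\cdot\ee\ge1/5\qquad\text{for }x\in\{a,x_\star\}.
\end{equation}

Let $U_1$ be sufficiently large in terms of $\sigma$, $\alpha$ and $\eta_{\min}$, and put $U_{j+1}=U_j^{100}$. In particular, $g_{j+1}\ge4/U_j$. Set $\pi(x_\star)=1-\alpha$ and $\pi(b_j)=e^{-U_j}$ for $j\ge1$, and split the remaining mass equally between $a$ and $b_0$. With $L=300/\eta_{\min}$, define
\[
r(b_j)=-L\ \ (j\text{ odd}),\qquad r(a)=r(b_j)=0\ \ (j\text{ even}),\qquad \rho_0\propto\pi e^{-r}.
\]
Choose $r(x_\star)>0$ so that $\rho_0(x_\star)=e^{-U_5}$. By Lemma~\ref{lem:stage}, every iterate satisfies $\rho_k\le e^\kappa\pi$ with $\kappa=L+\log(2/\alpha)$.

The mechanism is as follows. If $\rho(x_\star)=e^{-M}$, the likeliest trajectories that reach $x_\star$ travel along the bisector between $a$ and the chain. On the way, the posterior within the chain concentrates on atoms whose index grows with $M$. If these atoms are underweight relative to $\pi$, then staying near the bisector costs a dissipation proportional to $M$, and $M$ grows by a constant factor. The atoms of the chain recover too slowly to stop this growth.

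\subsection{One-Stage Estimates}\label{sec:onestage}

In the next three lemmas, $\rho\le e^\kappa\pi$ is equivalent to $\pi$, $\rho(a),\rho(b_0)\ge1/4$, and $q=\NM_\eta(\rho)$ with $\eta\in[\eta_{\min},1]$. Appendix~\ref{app:collapse} proves them and shows that $q$ is again equivalent to $\pi$.

The first lemma says that the atoms of the chain keep enough mass to influence the posterior.

\begin{lemma}\label{lem:capture}
Let $j\ge1$ and $\rho(b_j)=e^{-W}$ with $W\le U_j^{10}$. Then $\sqrt{-2\log q(b_j)}\le\sqrt{2W}+3U_j^3$.
\end{lemma}

The second says that they recover slowly, and that an atom is depleted when it is overweight relative to its predecessor.

\begin{lemma}\label{lem:chain}
Let $j\ge2$ and $\rho(b_{j-1})\ge\exp(-U_j^{1/10})$.
\begin{enumerate}
\item If $\rho(S_j)\le e^{-W}$ with $U_j\le W\le2U_j$, then $q(S_j)\le\exp(-W+2U_j^{1/10})$.
\item We have $q(S_j)\le e^{-2U_j}$ whenever
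\begin{equation}\label{eq:block}
\eta\big(f(b_{j-1})-f(b_j)\big)\ge300.
\end{equation}
\end{enumerate}
\end{lemma}

The third says that depleted atoms suppress $x_\star$.

\begin{lemma}\label{lem:kick}
Let $\rho(x_\star)\le e^{-M}$, where $U_j^{20}\le M<U_{j+1}^{20}$ and $j\ge1$. Then $q(x_\star)\le e^{-M/2}$. If moreover $\rho(b_j)\ge e^{-\sqrt M}$ and $f(b_j),f(b_{j+1})\ge U_1$, then
\[
q(x_\star)\le e^{-(1+\sigma^2/4)M}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{sec:induction}

We construct numbers $M_k$, starting from $M_0=U_5$, such that
\begin{equation}\label{eq:induction}
\rho_k(x_\star)\le e^{-M_k},\qquad U_4^{50}(1+\sigma^2/8)^k\le M_k\le2^kU_5.
\end{equation}
Given $M_k$, define $j(k)$ by $U_{j(k)}^{20}\le M_k<U_{j(k)+1}^{20}$. For large $U_1$, \eqref{eq:induction} implies
\begin{equation}\label{eq:index}
4\le j(k)\le5+\log(k+1),\qquad k\le M_k^{10^{-8}}\le U_{j(k)-2}.
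\end{equation}
Call stage $k$ \emph{exceptional} if $k=0$, or if \eqref{eq:block} holds at stage $k$ for the even member of $\{j(k),j(k)+1\}$. Set $M_{k+1}=M_k/2$ at exceptional stages and $M_{k+1}=(1+\sigma^2/4)M_k$ otherwise. Suppose that \eqref{eq:induction} holds up to stage $k$.

For the first step, we verify the standing hypothesis of the lemmas. For $l\le k$, the atoms other than $a$ and $b_0$ contribute $o(1)$ to the mass and to the KL divergence as $U_1\to\infty$, uniformly in $l$ and $k$. Hence
\[
\KL{\rho_l}{\pi}=\log(1/\alpha)+\KL{\mathrm{Ber}(\rho_l(a))}{\mathrm{Ber}(1/2)}+o(1).
\]
Since $\rho_0(a)=\rho_0(b_0)$, KL descent gives $\rho_l(a),\rho_l(b_0)\ge1/4$.

For the second step, we control the chain. Iterating Lemma~\ref{lem:capture} gives $\sqrt{-2\log\rho_l(b_j)}\le U_j+3lU_j^3$, and therefore
\begin{equation}\label{eq:visible}
\rho_l(b_j)\ge\exp(-U_j^{10})=\exp(-U_{j+1}^{1/10})\qquad\text{for }l\le\min(k,U_j).
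\end{equation}
Thus Lemma~\ref{lem:chain} applies to the index $j$ at all stages $l\le\min(k,U_{j-1})$. Suppose that \eqref{eq:block} holds at one of them. Since $2U_j^{1/10}U_{j-1}\le U_j/2$, at all later stages in this range we have $\rho_l(S_j)\le e^{-3U_j/2}$, and so
\begin{equation}\label{eq:depleted}
f_l(b_j)\ge U_j/2.
\end{equation}
Because $f_l(b_{j-1})\le U_j^{1/10}$, condition \eqref{eq:block} holds at most once in this range. By the choice of $r$, it holds at stage $0$ for every odd $j\ge3$.

For the third step, we count exceptional stages. By \eqref{eq:index} and the second step, each even index causes at most one. There are thus at most $7+\log(k+1)$ among the stages $0,\dots,k$, and
\[
M_{k+1}\ge U_5(1+\sigma^2/4)^{k+1}4^{-7-\log(k+1)}\ge U_4^{50}(1+\sigma^2/8)^{k+1}.
\]

Finally, we bound $\rho_{k+1}(x_\star)$. If stage $k$ is exceptional, use the first claim of Lemma~\ref{lem:kick}. Otherwise, let $j=j(k)$ and $i\in\{j,j+1\}$. If $i$ is odd, \eqref{eq:index} and \eqref{eq:depleted} give $f_k(b_i)\ge U_i/2$. If $i$ is even, then \eqref{eq:block} fails, so
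\[
f_k(b_i)\ge f_k(b_{i-1})-L\ge U_{i-1}/2-L\ge U_1.
\]
By \eqref{eq:visible}, $\rho_k(b_j)\ge e^{-\sqrt{M_k}}$. The second claim of Lemma~\ref{lem:kick} completes the induction and proves the theorem with $c=\sigma^2/8$. \qed

\section{Global Convergence with Vanishing Replay}\label{sec:replay}

We now keep the Newton update and change only the data used for canonicalization. Each endpoint is drawn from the initial model with probability $\varepsilon_k$, and from the updated ODE otherwise. The regression then returns the canonical model of
\begin{equation}\label{eq:replay}
\rho_{k+1}=(1-\varepsilon_k)\,\NM_{\eta_k}(\rho_k)+\varepsilon_k\rho_0.
\end{equation}
This requires neither importance weights nor target samples.

\begin{theorem}\label{thm:replay}
Let $\rho_0$ be admissible with $\pi\ll\rho_0$, and consider \eqref{eq:replay}.
\begin{enumerate}
\item If $\sum_k\varepsilon_k=\infty$ and $\varepsilon_k/\eta_k\to0$, then $\KL{\rho_k}{\pi}\to0$.
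\item Let $\pi\propto\rho_0e^r$ with $\sup r-\inf r\le B$. If $\eta_k\ge\eta_{\min}$ and $\varepsilon_k=2/(k+2)$, then
\[
\KL{\rho_k}{\pi}\le\frac{8A^2}{\eta_{\min}(k+2)},\qquad A=2\exp(B+e^{2B}).
\]
\end{enumerate}
\end{theorem}

For every non-summable stepsize sequence, the choice $\varepsilon_k=\eta_k/(1+\sum_{i\le k}\eta_i)$ satisfies the conditions of the first claim.

\begin{proof}
Write $h=\dd\rho_0/\dd\pi$ and $K_k=\KL{\rho_k}{\pi}$. Fix $0<\ell\le1\le\Lambda$, and put
\[
\theta=\tfrac12e^{-\Lambda/\ell},\qquad A=\Lambda/\theta,\qquad
R=\Lambda\mathbf 1\{h<\ell\}+(h\log h+\Lambda)\mathbf 1\{h>\Lambda\},\qquad \omega=\E_\pi R.
\]
We first prove that
\begin{equation}\label{eq:recursion}
K_{k+1}\le(1-\varepsilon_k)K_k+\varepsilon_k\omega+2A^2\varepsilon_k^2/\eta_k\qquad\text{whenever }\varepsilon_k\le1/(4A).
\end{equation}
Drop the index $k$, take $q$, $s$ and $G$ as in Lemma~\ref{lem:calib}, and let $s_\varepsilon=(1-\varepsilon)s+\varepsilon h$. The key is the pointwise inequality
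\begin{equation}\label{eq:pointwise}
h\log s_\varepsilon\le\Lambda(s-1)+As(\log s)_-+\varepsilon\Lambda^2+R.
\end{equation}
There are three cases.
\begin{itemize}
\item If $h\le\Lambda$ and $s\ge\theta$, the left side is at most $\Lambda(s-1)_++\varepsilon\Lambda^2$. Moreover, $\Lambda(1-s)_+\le As(\log s)_-$.
\item If $h\le\Lambda$ and $s<\theta$, then $s_\varepsilon\le2\theta$. The left side is at most $-\Lambda\mathbf 1\{h\ge\ell\}$.
\item If $h>\Lambda$, the left side is at most $h\log h+s_\varepsilon-h\le h\log h+\Lambda s$.
\end{itemize}
Integrate \eqref{eq:pointwise} against $\pi$. Since $\E_\pi s=1$ and $(\log s)_-\le|K-\log s|$, Lemma~\ref{lem:calib} gives
\[
\E_{\rho_0}\log s_\varepsilon\le A\big(G+\sqrt{2G/\eta}\big)+\varepsilon\Lambda^2+\omega.
\]
Gibbs' inequality gives $\E_q\log s_\varepsilon\le K-G$. Therefore
\begin{align*}
K_{k+1}&=(1-\varepsilon)\E_q\log s_\varepsilon+\varepsilon\E_{\rho_0}\log s_\varepsilon\\
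&\le(1-\varepsilon)K+\varepsilon\omega+\varepsilon^2\Lambda^2+\big(\varepsilon A\sqrt{2G/\eta}-G/2\big).
\end{align*}
The last bracket is at most $\varepsilon^2A^2/\eta$, which proves \eqref{eq:recursion}.

Under the conditions of the first claim, \eqref{eq:recursion} implies $\limsup_kK_k\le\omega$. Now
\[
\omega\le\Lambda\,\pi(h<\ell)+\E_{\rho_0}\big[(1+\log h)\mathbf 1\{h>\Lambda\}\big].
\]
Since $K_0<\infty$ and $h>0$ almost surely under $\pi$, we can make $\omega$ arbitrarily small by choosing first $\Lambda$ and then $\ell$.

For the second claim, take $\Lambda=e^B$ and $\ell=e^{-B}$, so that $\omega=0$. Descent and convexity give $K_k\le K_0\le B$ for all $k$. This proves the bound when $k+2\le8A+1$. For larger $k$, it follows from \eqref{eq:recursion} by the usual Frank--Wolfe induction \cite{jaggi}, using $(k+1)/(k+2)^2\le1/(k+3)$.
\end{proof}

\begin{remark}
The constant in the second claim is doubly exponential in $B$, and we do not claim that this dependence is optimal. It is independent of the dimension, of the base model and of the regularity of the reward. Corollary~\ref{cor:norate} shows that no bound with this property holds without replay.
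\end{remark}

\section{Conclusion}

Exact Newton Matching is not globally convergent. A single stage can discard most of the target irreversibly, and repeated stages can extinguish the best mode while preserving the support. A vanishing amount of replay prevents both failures, and replaces the anti-collapse hypothesis by conditions on the target and the initial model alone. We leave open whether the unmodified iteration can collapse permanently when smooth positive densities, Gaussian tails and a bounded reward are all present. In that setting, we have shown only that it can be arbitrarily slow.

\appendix

\section{Proofs of the Basic Estimates}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
The factor $e^{uz\cdot x-u^2|x|^2/2}$ and its $z$-gradient are bounded uniformly in $(u,x)$ for bounded $z$. Since $(1+|x|)(1+|f|)$ is $\rho$-integrable, the vector field and its $z$-derivative are continuous on $[0,\infty)\times\R^d$. The field is smooth for $u>0$. Thus each trajectory exists uniquely up to an explosion time $T>0$. For now, let $\nu_u$ be the density of $z_u$ on $\{T>u\}$.

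Differentiation gives $\partial_up+\nabla\cdot(pm)=0$, $p(\partial_uV+m\cdot\nabla V)=-\nabla\cdot(p\Gamma)$ and $\nabla V=u\Gamma$. By Liouville's formula, along a trajectory,
\[
\frac{\dd}{\dd u}\log\frac p\nu=\eta\frac{\nabla\cdot(p\Gamma)}p,\qquad
\frac{\dd V}{\dd u}=-\frac{\nabla\cdot(p\Gamma)}p+\eta u|\Gamma|^2.
\]
Since $V(0,\cdot)=-K$, this proves \eqref{eq:density}. For $t\in\{0,1/4\}$, Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\nu_u(z)\,e^{D_u+t|um-z|^2}\le e^{\eta K}\int e^{\eta f(x)+t|z-ux|^2}\varphi(z-ux)\,\rho(\dd x).
\end{equation}
As $\E_\rho e^{\eta f}\le1$, integration in $z$ yields
\begin{equation}\label{eq:moments}
\E[e^{D_u};T>u]\le e^K,\qquad \E[e^{|um-z_u|^2/4};T>u]\le2^{d/2}e^K.
\end{equation}

By Fubini's theorem, $\int_0^Te^{D_u}\dd u<\infty$ almost surely on $\{T<\infty\}$. Since $D$ is nondecreasing, $D_{T-2^{-n}}=O(n)$ there. Cauchy--Schwarz on dyadic intervals gives $\int_{T/2}^T|\Gamma|\dd u<\infty$. Also,
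\[
|um-z|^2\le\av{|z-uX|^2}\le\E_\rho|z-uX|^2,
\]
because the posterior reweights $\rho$ by a decreasing function of $|z-ux|$. Hence $m$ grows at most linearly in $z$ on $[T/2,T]$, and Gr\"onwall's inequality excludes explosion.

Next, $\frac{\dd}{\dd u}(z/u)=(um-z)/u^2+\eta\Gamma/u$. The integral of the norm of the last term over $[u,\infty)$ is at most $\sqrt{D_\infty}/u$. Together with \eqref{eq:moments}, this proves that $Y$ exists and that $\E|Y-z_u/u|\le C/u$. Rescaling \eqref{eq:jensen} with $t=0$ by $u$ and taking weak limits proves \eqref{eq:dom}.

Finally, \eqref{eq:dom} reads $\dd q/\dd\pi\le e^{\eta K}(\dd\rho/\dd\pi)^{1-\eta}$. Thus $q\le e^K(\rho+\pi)$, which implies admissibility. If $\rho\le e^\kappa\pi$, then $K\le\kappa$ and $q\le e^\kappa\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
By \eqref{eq:dom}, there is a function $R\ge0$ such that, almost surely under $q$,
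\[
\eta(K-\log s)=R+(1-\eta)\log\frac{\dd q}{\dd\rho}.
\]
The last term is absent if $\eta=1$. Taking expectations gives $\eta G=\E_qR+(1-\eta)\KL q\rho\ge0$. By Pinsker's inequality,
\[
\E_q\big(\log(\dd q/\dd\rho)\big)_-\le\TV(q,\rho)\le\sqrt{\KL q\rho/2}.
\]
Hence $\eta\,\E_q|K-\log s|\le\eta G+(1-\eta)\sqrt{2\KL q\rho}\le\eta G+\sqrt{2\eta G}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:set}]
Let $P\le\vartheta$ be the posterior probability of $S$. Then $p_u(z)\le2\int_{S'}\varphi(z-ux)\rho(\dd x)\le2e^{-\Delta^2/2}$. Apply Jensen's inequality on $S$ and on $S'$ separately, and use $e^f\rho\le\pi$. This gives
\[
p_ue^V\le\Big(\frac1P\Big)^P\Big(\frac{e^{-\Delta^2/2}}{1-P}\Big)^{1-P}\le2e^{-(1-\vartheta)\Delta^2/2}.
\]
Substitute $p_ue^{\eta V}=p_u^{1-\eta}(p_ue^V)^\eta$ into \eqref{eq:density}.
\end{proof}

\section{Proofs of the One-Stage Estimates}\label{app:collapse}

We use the setting of Section~\ref{sec:onestage}. The notation $O(\cdot)$ hides absolute constants, $C$ may depend on $\alpha$ and $\eta_{\min}$, and $o(1)$ is uniform as $U_1\to\infty$.

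\subsection{Common Tools}

Since $-\kappa\le f(x)\le-\log\rho(x)$, we have
\begin{equation}\label{eq:sum}
\rho(x)(1+|f(x)|)\le C\rho(x)^{0.9},\qquad \sum_x\rho(x)(1+|f(x)|)\le C.
\end{equation}
Suppose that we remove a set $R$ of atoms and renormalize the posterior, with new expectation $\av\cdot'$. Because the support is bounded, $m$ and $\Gamma$ change by
\begin{equation}\label{eq:remove}
O\big(\av{(1+|f|)\mathbf 1_R}+\av{\mathbf 1_R}\av{|f|}'\big).
\end{equation}

Jensen's inequality gives $\av{|f|}\le2\kappa+\log\av{e^f}\le2\kappa+4u|z|+2u^2$. Hence the vector field grows at most linearly in $z$, and the flow up to any finite time is a homeomorphism of $\R^2$. Every atom $x$ is isolated. For large $u$ and $|z-ux|\le2$, \eqref{eq:remove} therefore gives $|\dot z-x|\le C_xe^{-c_xu^2}$. Thus, for a large $u$, every trajectory with $|z_u-ux|\le1$ has $Y=x$. This shows that $q$ is equivalent to $\pi$.

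For a set $S$ of atoms, let $P$ be its posterior probability and $\av\cdot_S$ the posterior conditioned on $S$. Along a trajectory,
\begin{equation}\label{eq:logP}
\frac{\dd}{\dd u}\log P=(z+u\dot z)\cdot(\av X_S-m)-u\big(\av{|X|^2}_S-\av{|X|^2}\big).
\end{equation}
Let $\Delta$ be the infimum of $|z-ux|$ over the atoms $x\notin S$. All our upper bounds come from the following estimate.

\begin{lemma}\label{lem:passage}
Let $A\ge U_1/2$, $\vartheta\le1/2$ and $\rho(S)<\vartheta/e$. Suppose that
\[
u\le A\Delta\qquad\text{and}\qquad D_u+(1-\vartheta)\Delta^2/2\ge A
\]
at every point of the layer $\{\vartheta/e\le P\le\vartheta\}$ at which $\dd P/\dd u>0$. Then $q(S)\le A^{10}e^{-A}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of these points. A trajectory with $Y\in S$ starts with $P<\vartheta/e$ and has $P\to1$. The integral of $\dd\log P/\dd u$ over its time in $\Omega$ is thus at least one. By \eqref{eq:logP}, the integrand is at most $C(1+u+|z|)^3$. Taking expectations and using Lemma~\ref{lem:set},
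\[
q(S)\le C\iint_\Omega(1+u+|z|)^3e^{-\max(A,\Delta^2/4)}\,\dd z\,\dd u.
\]
On $\Omega\cap\{\Delta\le s\}$, we have $u+|z|\le4As$. For $s\ge1$, the polynomial factor therefore has integral at most $C(As)^6$ over this set. Consequently, $q(S)\le CA^9e^{-A}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:capture}}

Write $U=U_j$ and $z-ub_0=\zeta\ee+\zeta^\perp\ee^\perp$. Put $\zeta_*=\sqrt{2W}+2U^3$. We show that a trajectory with $|z_0-\zeta_*\ee|\le1$ never leaves the region
\begin{equation}\label{eq:region}
|\zeta^\perp|\le2,\qquad U^3\le\zeta-uy_j\le U^{20}.
\end{equation}
It then has $Y=b_j$. The initial disc has Gaussian measure at least $e^{-(\zeta_*+2)^2/2}$, so the lemma follows. Suppose that the trajectory first reaches the boundary of \eqref{eq:region} at a finite time $T$, and consider $u\le T$.

For the first step, we reduce to the atoms $b_0,\dots,b_j$. Conditioned on them, the posterior has weights $p_i\propto\rho(b_i)t_i$, where $t_i=e^{u\zeta y_i-u^2y_i^2/2}$. By \eqref{eq:region},
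\begin{equation}\label{eq:tilt}
t_{i'}/t_i\ge e^{uU^2}\qquad\text{for }i<i'\le j.
\end{equation}
Denote this conditioned expectation by $\av\cdot'$. Jensen's inequality and $\rho(b_0)\ge1/4$ give $\av{|f|}'\le C+u\zeta$. Since $p_i\le\rho(b_i)e^W$, we also have $f(b_i)\le W-\log p_i$, and hence $\av{|f|}'\le2U^{10}$.

By \eqref{eq:away}, comparison with $b_0$ shows that $x\in\{a,x_\star\}$ has posterior weight at most $4\rho(x)e^{-u\zeta/6}$. For $i>j$, comparison with $b_j$ shows that $b_i$ has weight at most $\rho(b_i)\exp(2U^{40}-u^2/(4U^2))$. Since $U_{j+1}=U^{100}$, \eqref{eq:sum} and \eqref{eq:remove} show that removing all these atoms changes the velocity by a term whose norm has integral $o(1)$ over $[0,T]$. In particular, $|\zeta^\perp|<2$. Up to this term,
\[
\dot\zeta=m'(u,\zeta)+\eta\Gamma',\qquad m'=\sum_{i\le j}p_iy_i,\qquad
\Gamma'=\sum_{i<i'\le j}p_ip_{i'}(y_{i'}-y_i)\big(f(b_{i'})-f(b_i)\big).
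\]

For the second step, we bound $\zeta$ from below. Consider a negative term of $\Gamma'$, so that $h=f(b_i)-f(b_{i'})>0$. By \eqref{eq:tilt} and $\pi(b_{i'})\ge e^{-U}$,
\[
hp_ip_{i'}\le h\min\{1,e^{U-h-uU^2}\}\le(U+1)\min\{1,e^{U-uU^2}\}.
\]
The integral of the right side over $u\ge0$ is at most $2$. Hence $\dot\zeta\ge m'(u,\zeta)-n(u)$ for some $n\ge0$ with $\int_0^Tn\le2j^2+1\le U$.

Set $\tilde\zeta=\zeta-\int_u^Tn$. Since $m'$ increases with $\zeta$, we have $\dd\tilde\zeta/\dd u\ge m'(u,\tilde\zeta)$. Let $\bar\Phi$ be the Gaussian tail function. The function $\Psi(u,\zeta)=\sum_{i\le j}\rho(b_i)\bar\Phi(\zeta-uy_i)$ satisfies $\partial_u\Psi+m'\partial_\zeta\Psi=0$ and $\partial_\zeta\Psi<0$. Thus $\Psi(u,\tilde\zeta)$ is nonincreasing, and
\[
e^{-W}\bar\Phi(\tilde\zeta-uy_j)\le\bar\Phi(\zeta_*-1-U)\le e^{-W}\bar\Phi(2U^3-1-U).
\]
The last inequality uses $\bar\Phi(s+t)\le e^{-s^2/2}\bar\Phi(t)$ for $s,t\ge0$. Therefore $\zeta-uy_j>U^3$.

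For the last step, note that $m'\le y_j$ and $|\Gamma'|\le2U^{10}$. For $u\ge2U^8$ and $i<j$, \eqref{eq:tilt} gives $p_i\le\rho(b_i)e^{-uU^2/2}$, so $|\Gamma'|\le CU^{10}e^{-uU^2/2}$. Hence $\zeta-uy_j\le\zeta_*+5U^{18}<U^{20}$. All the inequalities in \eqref{eq:region} are strict at time $T$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Write $U=U_j$, $\Lambda=U^{1/10}$, $g=g_j$ and $\zeta=(z-ub_{j-1})\cdot\ee$. We apply Lemma~\ref{lem:passage} to $S=S_j$. Suppose that $\rho(S)\le e^{-W}$. In the layer, comparison with $b_{j-1}$ yields some $h\in[g,2g]$ such that
\[
uh\zeta-u^2h^2/2\ge\widetilde W:=W-\Lambda-\log(e/\vartheta).
\]
In both applications below, $\widetilde W>0$. By \eqref{eq:away}, $\Delta\ge\zeta$. Hence
\begin{equation}\label{eq:layer}
\Delta^2/2\ge\widetilde W,\qquad ug\le2\Delta,\qquad ug\zeta\ge\widetilde W/2.
\end{equation}
The first claim follows with $\vartheta=1/U$ and $A=W-3\Lambda/2$.

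For the second claim, the bound $\rho\le e^\kappa\pi$ allows $W=U-\kappa-1$. Take $\vartheta=1/2$ and $A=3U$. It suffices to show that $\dd P/\dd u<0$ at points of the layer with $\Delta^2<12U$. At such a point, \eqref{eq:layer} gives
\[
ug\zeta\ge U/3,\qquad ug\ge\zeta/36,\qquad ug\ge\sqrt U/11.
\]
Since $g\le\delta$, \eqref{eq:away} implies $|z-ux|\ge u/5\ge10\sqrt U$ for $x\in\{a,x_\star\}$. Thus $\Delta=|z-ub_{j-1}|$. Relative to $b_{j-1}$, the posterior weights of the atoms other than $b_j$ are at most
\[
\rho(x)e^{\Lambda-44U}\ \ (x=a,x_\star),\qquad
\rho(b_i)e^{\Lambda-U/3}\ \ (i<j-1),\qquad
\rho(b_i)e^{\Lambda+6U}\ \ (i>j).
\]
By \eqref{eq:sum}, their sum weighted by $1+|f|$ is at most $e^{-U/4}$. Moreover, $u,|z|\le U^2$ and $-\kappa\le f(b_j)\le f(b_{j-1})\le\Lambda$. Hence \eqref{eq:remove} and \eqref{eq:logP} reduce the calculation to two atoms:
\[
\frac{\dd P}{\dd u}=P(1-P)g\Big[\zeta-ug(1-P)-ug\,P(1-P)\,\eta\big(f(b_{j-1})-f(b_j)\big)\Big]+O(e^{-U/5}).
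\]
In the layer, $P(1-P)\ge1/7$. By \eqref{eq:block}, the bracket is at most $-6ug$. The main term is therefore at most $-1/U$, and $\dd P/\dd u<0$. \qed

\subsection{Proof of Lemma~\ref{lem:kick}}

We apply Lemma~\ref{lem:passage} to $S=\{x_\star\}$ with $\vartheta=1/M$. Let $\Delta_0=\min\{|z-ua|,|z-ub_0|\}$. In the layer, comparison with $a$ and $b_0$ gives
\begin{equation}\label{eq:contact}
\Delta_0^2\ge|z-ux_\star|^2+2M-2\log(4eM).
\end{equation}
Since $|x_\star-a|=|x_\star-b_0|=\sqrt2$, we have $|\sqrt2u-\Delta_0|\le|z-ux_\star|\le\Delta_0$. Thus $\Delta\ge\Delta_0-\delta u\ge(1-2\delta)\Delta_0$. It follows that $u\le2\Delta$ and $(1-\vartheta)\Delta^2/2\ge(1-5\delta)M$. This proves the first claim.

For the second claim, take $A=(1+\sigma^2/2)M$. It suffices to rule out a trajectory that is in the layer at some time $T$ with
\[
\Delta^2\le2(1+\sigma^2)M\qquad\text{and}\qquad D_T\le\sigma^2M.
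\]
Suppose that there is one, and put $z^*=(0,\sqrt M)$. By \eqref{eq:contact} and the estimates after it,
\[
|z_T-Tx_\star|\le2\sigma\sqrt M,\qquad |T-\sqrt M|\le2\sigma\sqrt M,\qquad |z_T-z^*|\le4\sigma\sqrt M.
\]
Cauchy--Schwarz and the bound on $D_T$ give
\begin{equation}\label{eq:force}
\int_{\sqrt M/4}^T\eta|\Gamma|\,\dd u\le2\sigma\sqrt M.
\end{equation}

For the first step, we follow the trajectory backward over $[\sqrt M/4,T]$. The atoms $a$ and $b_0$ give $Z(u,z)\ge\frac14e^{-u^2/2}$ for every $z$. Summing over all atoms gives $Z(u,z^*)\le2e^{-u^2/2+2\sigma M}$. The function $\log Z$ is convex in $z$ with gradient $um$, so
\[
um\cdot(z-z^*)\ge\log Z(u,z)-\log Z(u,z^*)\ge-3\sigma M.
\]
Therefore $\frac{\dd}{\dd u}|z-z^*|^2\ge-24\sigma\sqrt M-2\eta|\Gamma||z-z^*|$. Let $s$ be the maximum of $|z_u-z^*|$ on the interval. Integrating backward from $T$ and using \eqref{eq:force}, we obtain $s^2\le16\sigma^2M+24\sigma M+4s\sigma\sqrt M$. Hence
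\begin{equation}\label{eq:track}
|z_u-z^*|\le6\sqrt{\sigma M}\qquad\text{for }u\in[\sqrt M/4,T].
\end{equation}

For the second step, we identify the posterior on $I=[\sqrt M/4,\sqrt M/2]$. By \eqref{eq:track}, the weight of $x_\star$ is at most $\rho(x_\star)e^{2M/3}$. By \eqref{eq:sum}, this is $o(1)$ even after multiplication by $1+|f(x_\star)|$. Also, $z/u=(0,h)+O(\sqrt\sigma)$ with $h\in[2,4]$, so $(z/u-b_0)\cdot\ee\in[1/3,2]$. Relative to $b_j$, the atoms $b_i$ with $i<j$ therefore have total weight at most $\exp(\sqrt M-Mg_j/100)$. The set $S_{j+2}$ has relative weight at most $\rho(S_{j+2})e^{2M}$. Both bounds are $o(1)$, since $g_j\ge M^{-1/20}$ and $U_{j+2}>M^5$.

Let $F$ be the posterior mean of $f$ conditioned on the chain. Since $f\ge-\kappa$, the preceding bounds give $F\ge U_1/2$. Let $Q$ be the posterior probability of the chain conditioned on $X\ne x_\star$. The chain has diameter $\delta$, the conditional mean of $|f|$ on it is at most $F+2\kappa$, and $|f(a)|\le C$. Consequently,
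\begin{equation}\label{eq:twosided}
m=(2Q-1,0)+O(\delta),\qquad \Gamma=F\big[(2Q(1-Q),0)+O(\delta)\big].
\end{equation}

For the last step, we show that the first coordinate $z^{(1)}$ must move. At a time in $I$ with $Q=1/2$, equations \eqref{eq:logP}, \eqref{eq:track} and \eqref{eq:twosided} give
\[
\frac{\dd}{\dd u}\log\frac Q{1-Q}=u\big[\eta F(1+O(\delta))+O(\sqrt\sigma)\big]>0.
\]
Thus $Q$ crosses $1/2$ at most once. There is therefore a subinterval of $I$ of length $\sqrt M/8$ on which $Q-1/2$ has a constant sign $\varsigma$. There, $\varsigma m^{(1)}\ge1/3$ if $Q\notin[1/4,3/4]$. Otherwise, $\varsigma m^{(1)}\ge-1/2$ and $\eta|\Gamma|\ge1$. In both cases,
\[
\varsigma\,\dot z^{(1)}\ge\tfrac13-2\eta|\Gamma|.
\]
By \eqref{eq:force}, $z^{(1)}$ changes by at least $(1/24-4\sigma)\sqrt M$ on this subinterval. For small $\sigma$, this contradicts \eqref{eq:track}. \qed

\end{document}
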